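\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{GAMMA KERNEL ESTIMATION OF THE DENSITY DERIVATIVE UNDER STRONG MIXING:
NECESSARY AND SUFFICIENT CONDITIONS AND MINIMAX RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the derivative of a density $f$ on $[0,\infty)$ from
a stationary sequence whose strong mixing coefficients are bounded by given
numbers $a_k$. The derivative of the modified gamma kernel estimator attains a
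mean integrated squared error of order $n^{-4/7}$ for all such sequences if and
only if $xf'''(x)$ is square integrable, $f'(0)=0$, and
$\sum_k\int_0^{a_k}Q(u)^{-3/2}du<\infty$, where $Q$ is the quantile function.
In this case we find the exact leading terms of the error and the optimal
bandwidth. The same series determines the local minimax risk up to absolute
constants, so no other estimator can dispense with its convergence. We then
find the minimax rates, with their logarithmic factors, for every polynomial
mixing rate $k^{-\theta}$ and three types of boundary behaviour. Gamma kernel
estimators attain these rates exactly when $\theta>1$. Finally, the results are
applied to autoregressive and Metropolis--Hastings sequences and to standard
test densities.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G07, 62G20, 62C20, 60G10.

\section{INTRODUCTION}

Gamma kernels were introduced in \cite{Chen} to estimate a probability density
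function (pdf) on the positive semi-axis without placing mass outside its
support. The corresponding pdf estimator was studied for mixing data in
\cite{BR}. Its minimax properties for independent identically distributed
(i.i.d.) data on H\"older classes were recently examined in \cite{Ouimet}.

For the pdf derivative, gamma kernels were first used in \cite{DM}, with i.i.d.\
data. In \cite{FH} gamma and beta kernel derivative estimators were shown to
have a mean integrated squared error (MISE) of order $n^{-4/7}$ under
third-order smoothness. Laguerre projection estimators of derivatives are
treated in \cite{CDS}. The dependent case is the subject of Markovich \cite{M},
and a multivariate version is given in \cite{M2}. The main theorem of \cite{M}
states an upper bound for the MISE and concludes that the rate $n^{-4/7}$
persists when some power $\upsilon\in(0,1)$ of the mixing coefficients is
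summable.

For convolution kernels the influence of mixing is well understood. Summable
coefficients keep the integrated variance at its i.i.d.\ order, whatever the
pdf is; see \cite[Chapter 1]{Rio}, and \cite{Viennet}, \cite{DeMe} for
$\beta$-type coefficients. A gamma kernel, however, becomes narrow near the
origin. A long stay of the process near zero is then costly, and the admissible
mixing rate must depend on the pdf. We determine this dependence and show that,
on the smoothness class that belongs to the gamma kernel, it is the same for
all estimators.

\subsection{Contributions of this paper}

Theorem \ref{T1} replaces the upper bound of \cite{M} by a necessary and
sufficient condition for the rate $n^{-4/7}$ and by an exact expansion. The
whole semi-axis is covered, including the boundary region, and nothing is
assumed about joint densities. The theorem also corrects the bias constant and
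the hypotheses of \cite{M}; see Remark \ref{R1}. It rests on Lemma \ref{Lvar},
which gives the largest possible integrated variance up to absolute constants
for any mixing rate.

Theorem \ref{T2} shows that the gamma kernel estimator is locally minimax within
an absolute factor, and that our mixing condition is necessary for every
estimator. Theorem \ref{T3} gives the minimax rates for all polynomial mixing
rates, including those for which the condition fails. To our knowledge, neither
the condition nor these rates have appeared before for this problem.

Several tools are borrowed. The condition has the form of the quantile condition
of \cite{DMR} for the central limit theorem, whose sharpness is studied there
and in \cite{Bradley}. The covariance inequality comes from \cite{MPU}. The bias
is treated by the maximal function and duality methods of approximation theory
\cite{DT}. The effect of repeated values on the variance of a kernel estimator
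was found for Metropolis--Hastings chains in \cite{SR}. Our least favourable
sequence is a marked Poisson moving minimum, and the way we bound its mixing
coefficients is in the spirit of \cite{DE}. The lower bounds use Assouad's
method \cite{Tsy}.

\subsection{Practical motivation}

Durations, volatilities and river flows are positive, and their small values
tend to come in long runs. Such runs are what inflates the variance of a gamma
kernel estimate of the derivative, and hence of the estimates of modes and
logarithmic derivatives built from it. It is therefore useful to know when the
bandwidth designed for independent data may be kept, when only its constant
must be changed, and when its order is wrong.

\subsection{Theoretical background}

Let $X_1,X_2,\ldots$ be strictly stationary with pdf $f$ on $[0,\infty)$,
distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Put
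\[
\alpha(k)=\sup\{|\Prob(A_1\cap A_2)-\Prob(A_1)\Prob(A_2)|:\
A_1\in\sigma(X_i,i\le m),\ A_2\in\sigma(X_i,i\ge m+k),\ m\ge1\}.
\]
An \emph{envelope} is a non-increasing sequence $a=(a_k)_{k\ge0}$ with $a_0=1$
and $a_k\to0$. We denote by $\PP(f,a)$ the set of laws of stationary sequences
with marginal pdf $f$ and $\alpha(k)\le a_k$ for all $k\ge1$. For $0<u<1$ let
\[
\ell(u)=\#\{k\ge0:a_k>u\},\qquad \ell_n(u)=\min\{\ell(u),n\}.
\]
These functions are finite, non-increasing and at least one. The central
quantity is
\begin{equation}\label{Lambda}
\Lambda(f,a)=\sum_{k\ge0}\int_0^{a_k}\frac{du}{Q(u)^{3/2}}
=\int_0^1\frac{\ell(u)\,du}{Q(u)^{3/2}}
=\frac32\sum_{k\ge0}\int_0^\infty\frac{\min\{a_k,F(x)\}}{x^{5/2}}\,dx .
\end{equation}

The gamma kernel with bandwidth $b>0$ is
$K_{\rho,b}(t)=t^{\rho-1}e^{-t/b}/(b^\rho\Gamma(\rho))$. The two shape functions
of \cite{Chen} can be written as $\rho_b(x)=1+\tau(x/b)$, where
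\[
\tau(y)=\begin{cases}y^2/4,&y<2,\\ y-1,&y\ge2\end{cases}
\quad\text{(modified kernel)},\qquad
\tau(y)=y\quad\text{(standard kernel)}.
\]
Let $K_b'(t)$ be the function $x\mapsto\partial_xK_{\rho_b(x),b}(t)$, regarded as
an element of $L^2=L^2(0,\infty)$ with norm $\|\cdot\|$. The estimator
$n^{-1}\sum_{i=1}^nK_b'(X_i)$ is denoted by $\hat f_n'$ for the modified kernel
and by $\tilde f_n'$ for the standard one. Thus $\hat f_n'$ is the estimator of
\cite{M}. In both cases, with $m_b=\E K_b'(X_1)$,
\[
MISE=\|m_b-f'\|^2+IV,\qquad
IV=\E\Big\|\frac1n\sum_{i=1}^nK_b'(X_i)-m_b\Big\|^2 .
\]
To treat the two kernels together we set $(\kappa,\nu)=(1,1/2)$ for the modified
kernel and $(\kappa,\nu)=(3,1)$ for the standard one. Bandwidths are non-random
throughout; their selection from the data is not considered.

Let $\W$ be the class of pdfs whose second derivative is locally absolutely
continuous on $(0,\infty)$ and for which
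\[
R(f)=\int_0^\infty x^2f'''(x)^2dx<\infty .
\]
For $f\in\W$ the values $f(0)$ and $f'(0)$ exist as limits; see the Appendix.
The letters $c,C$ denote positive constants which may change from line to line.
They are absolute unless we say otherwise. The notation $A\asymp B$ means
$cB\le A\le CB$.

\section{Main Results}

\subsection{Bias and variance by dependent data}

\begin{lemma}\label{Lbias}
Let $f\in\W$. For the modified kernel assume also $f'(0)=0$. Then
$\|m_b-f'\|^2\le Cb^2R(f)$ for all $b>0$, and
\[
\lim_{b\to0}\frac{\|m_b-f'\|^2}{b^2}
=\frac{R(f)+\kappa(\kappa-1)\|f''\|^2}{4}.
\]
\end{lemma}

Put $\omega(\lambda)=\lambda^{-3/2}$ for $\lambda\ge1$ and
$\omega(\lambda)=(\ln(e/\lambda))^\nu$ for $0<\lambda<1$. This function is
continuous and decreasing, and $\omega(\lambda)\le\lambda^{-3/2}$. Hence
\begin{equation}\label{Sigma}
\Sigma_n(b):=\frac1{nb^3}\int_0^1\ell_n(u)\,\omega\Big(\frac{Q(u)}b\Big)du
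\le\frac{\Lambda(f,a)}{nb^{3/2}} .
\end{equation}

\begin{lemma}\label{Lvar}
Let $f$ be a bounded pdf and $a$ an envelope. The following holds for both
kernels.
\begin{enumerate}
\item For every law in $\PP(f,a)$ and all $n,b$ we have $IV\le C\Sigma_n(b)$.
\item There is a law $\Prob_*\in\PP(f,a)$, not depending on $n$ or $b$, under
which $IV\ge c\Sigma_n(b)$ whenever $2\|m_b\|^2\le\E\|K_b'(X_1)\|^2$. The last
expectation tends to infinity as $b\to0$.
\item Let $\Lambda(f,a)<\infty$, $n\to\infty$, $b\to0$ and $\|m_b\|=O(1)$. Then
$nb^{3/2}IV\to V/(4\sqrt\pi)$ for every law in $\PP(f,a)$, where
\begin{equation}\label{V}
V=\E X_1^{-3/2}+2\sum_{k\ge1}\E\big(X_1^{-3/2}\one\{X_{1+k}=X_1\}\big)<\infty .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Mean integrated squared error of $\hat f_n'$}

\begin{theorem}\label{T1}
Let $f$ be a locally absolutely continuous pdf on $[0,\infty)$ with $f'\in L^2$,
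and let $a$ be an envelope. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every law in $\PP(f,a)$ there are bandwidths $b_n\to0$ such that
$MISE(\hat f_n')=O(n^{-4/7})$.
\item[(ii)] $f\in\W$, $f'(0)=0$ and $\Lambda(f,a)<\infty$.
\end{itemize}
If they hold, then for every law in $\PP(f,a)$, as $n\to\infty$ and $b\to0$,
\begin{equation}\label{expansion}
MISE(\hat f_n')=(1+o(1))
\Big(\frac{b^2}4R(f)+\frac{V}{4\sqrt\pi\,nb^{3/2}}\Big).
\end{equation}
The asymptotically optimal bandwidth and its error are
\begin{equation}\label{bopt}
b_{opt}=\Big(\frac{3V}{4\sqrt\pi R(f)}\Big)^{2/7}n^{-2/7},\qquad
MISE_{opt}\sim\frac7{12}R(f)^{3/7}\Big(\frac{3V}{4\sqrt\pi}\Big)^{4/7}n^{-4/7}.
\end{equation}
For $\tilde f_n'$, formulas \eqref{expansion} and \eqref{bopt} hold with
$R(f)+6\|f''\|^2$ in place of $R(f)$ whenever $f\in\W$ and
$\Lambda(f,a)<\infty$.
\end{theorem}

If $F(x)$ has exact order $x^\gamma$ near zero, then
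\begin{equation}\label{power}
\Lambda(f,a)<\infty\quad\Longleftrightarrow\quad
\gamma>\tfrac32\ \text{ and }\ \sum_ka_k^{1-3/(2\gamma)}<\infty .
\end{equation}
If $f$ vanishes near zero, the condition is $\sum_ka_k<\infty$.

\begin{remark}\label{R1}
The covariance term in the bound of \cite{M} is finite only if
$\sum_k\alpha(k)^\upsilon$ and $\int x^{-(\upsilon+5)/2}f^{1-\upsilon}dx$ both
converge. For $f$ non-decreasing near zero this implies $\Lambda(f,a)<\infty$
with $a_k=\alpha(k)$, $k\geq 1$. Indeed, use
$\min\{a_k,F\}\le a_k^\upsilon F^{1-\upsilon}$ in \eqref{Lambda}, and
$F(x)\le xf(x)$ near zero. The converse is false; see Table \ref{Tab2}.

The hypotheses listed in \cite{M} do not by themselves give the rate $n^{-4/7}$.
By Theorem \ref{T1} it fails for i.i.d.\ data from any $C^2$ pdf with compact
support in $(0,\infty)$ whose second derivative is not absolutely continuous. It
also fails for some sequence with the Maxwell pdf and $\alpha(k)=O(k^{-2})$.
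Finally, the bias term $\frac{b^2}{16}\int P(x)dx$ of \cite{DM}, \cite{M}, with
$P=(f/(3x^2)+f'')^2$, must be replaced by $\frac{b^2}4R(f)$.
\end{remark}

\subsection{Optimality among all estimators}

Theorem \ref{T1} shows that $R(f)$ is the measure of smoothness that belongs to
the gamma kernel. For $\F\subset\W$ define the minimax risk
\[
\mathcal R_n(\F,a)=\inf_{g_n}\ \sup_{f\in\F}\ \sup_{\Prob\in\PP(f,a)}
\E\|g_n-f'\|^2 .
\]
The infimum is over all estimators based on $X_1,\ldots,X_n$. They may depend on
$\F$ and $a$.

\begin{theorem}\label{T2}
Let $f_0\in\W$, $L\ge4R(f_0)$ and
$\mathcal U=\{f\in\W:R(f)\le L,\ f\le2f_0\}$. Let $a$ be any envelope and
$\Lambda=\Lambda(f_0,a)\in(0,\infty]$. Then, with absolute constants,
\[
cL^{3/7}\Lambda^{4/7}\le\liminf_{n\to\infty}n^{4/7}\mathcal R_n(\mathcal U,a)
\le\sup_nn^{4/7}\mathcal R_n(\mathcal U,a)\le CL^{3/7}\Lambda^{4/7}.
\]
If $\Lambda<\infty$, the upper bound is attained by $\tilde f_n'$ with
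$b=(\Lambda/(Ln))^{2/7}$, and also by $\hat f_n'$ when $f_0'(0)=0$.
\end{theorem}

In particular, if $\Lambda=\infty$, no estimator has the rate $n^{-4/7}$
uniformly on $\mathcal U$. To see what replaces this rate, fix $L>0$ and consider
\[
\F_0=\{f\in\W:R(f)\le L\},\quad \F_1=\{f\in\F_0:f(0)=0\},\quad
\F_2=\{f\in\F_1:f'(0)=0\}.
\]

\begin{theorem}\label{T3}
Let $a_k=(1+k)^{-\theta}$ with $\theta>0$, and let $j\in\{0,1,2\}$. As
$n\to\infty$, $\mathcal R_n(\F_j,a)\asymp r_n$, where $r_n$ is given in Table
\ref{Tab1} and the constants depend only on $\theta$ and $L$.

For $\theta>1$ this rate is attained by $\tilde f_n'$ with $b=\sqrt{r_n}$, and on
$\F_2$ also by $\hat f_n'$. For $\theta\le1$ it is attained by a minimum distance
estimator, and neither gamma kernel estimator attains it for any $b_n\to0$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
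\hline
 & $\F_0$, $\theta_0=\infty$ & $\F_1$, $\theta_1=4$ & $\F_2$, $\theta_2=5/2$\\
\hline
$\theta>\theta_j$ & -- & $n^{-4/7}$ & $n^{-4/7}$\\
$\theta=\theta_j$ & -- & $n^{-4/7}(\ln n)^{4/7}$ & $n^{-4/7}(\ln n)^{2/5}$\\
$1<\theta<\theta_j$ & $n^{-2\theta/(4\theta+1)}$ & $n^{-2\theta/(3\theta+2)}$
 & $n^{-4\theta/(5\theta+5)}$\\
$\theta=1$ & $n^{-2/5}(\ln n)^{2/5}$ & $n^{-2/5}(\ln n)^{2/5}$ & $n^{-2/5}$\\
$\theta<1$ & $n^{-4\theta/(5\theta+5)}$ & $n^{-4\theta/(5\theta+5)}$
 & $n^{-4\theta/(5\theta+5)}$\\
\hline
\end{tabular}
\caption{The minimax rate $r_n$.\label{Tab1}}
\end{table}

The minimax lower bounds in both theorems remain true if only sequences having
joint densities of all orders are admitted; see Remark \ref{Rjoint}.

\subsection{Examples of strong mixing processes}

We first describe the sequence behind all the lower bounds. Let
$(\pi_u)_{0<u<1}$ be a measurable family of distributions on $(0,\infty)$ such
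that $\int_0^1\pi_udu$ has pdf $f$. Take a Poisson process on
$\mathbb Z\times(0,1)$ with intensity $du/((1-u)\ell(u))$ on each set
$\{s\}\times(0,1)$. A point $(s,u)$ has \emph{level} $u$, is \emph{alive} at the
times $s,\ldots,s+\ell(u)-1$, and carries an independent mark with law $\pi_u$.
At time $i$ we \emph{select} the living point of lowest level and let $X_i$ be
its mark. Denote the law of this sequence by $\Prob_\pi$, the law of
$(X_1,\ldots,X_n)$ by $\Prob^n_\pi$, and the Kullback--Leibler divergence by
$\KL$.

\begin{lemma}\label{Lproc}
\begin{enumerate}
\item $\Prob_\pi\in\PP(f,a)$.
\item The probability that one point is selected at both times $i$ and $j$ and
has level in a set $J$ is at least $\int_J(1-|i-j|/\ell(u))_+(1-u)\,du$.
\item If $\pi_u=\pi_u'$ for $u>1/2$, then
$\KL(\Prob^n_\pi,\Prob^n_{\pi'})\le
4n\int_0^{1/2}\KL(\pi_u,\pi_u')\,\ell_n(u)^{-1}du$.
\end{enumerate}
\end{lemma}

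Next, let $X_i=\varrho X_{i-1}+\epsilon_i$ be a stationary autoregressive
sequence with $0\le\varrho<1$ and nonnegative absolutely continuous innovations.
Assume, as in \cite{M}, that it is geometrically mixing. If $f\in\W$ and
$f(0)=0$, then $F(x)=O(x^2)$ and $\Lambda(f,a)<\infty$. Repeated values have
probability zero, so $V=\E X_1^{-3/2}$ and the i.i.d.\ bandwidth is optimal.

For a stationary Metropolis--Hastings chain with absolutely continuous proposals
and rejection probability $r(x)$, we have $\Prob(X_{1+k}=X_1\mid X_1)=r(X_1)^k$.
Under (ii), therefore,
\[
V=\int_0^\infty x^{-3/2}f(x)\frac{1+r(x)}{1-r(x)}\,dx .
\]
This contains the factor found in \cite{SR} for symmetric kernels. The covariance
is then of the same order as the variance, and the i.i.d.\ bandwidth is too
small.

\section{Numerical illustration}

We evaluate the conditions for the three test pdfs of \cite{M}. The numbers are
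computed from the formulas above, without simulation. Table \ref{Tab2} follows
from \eqref{power} and Remark \ref{R1}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
pdf & $\gamma$ & bound of \cite{M} is finite & statement (i) holds\\
\hline
Maxwell & $3$ & $\theta>5$ & if and only if $\theta>2$\\
Weibull, shape $4$ & $4$ & $\theta>7/3$ & if and only if $\theta>8/5$\\
Gamma, shape $2.43$ & $2.43$ & never, $\int P=\infty$ & never, $R(f)=\infty$\\
\hline
\end{tabular}
\caption{Conditions on the mixing rate $k^{-\theta}$.\label{Tab2}}
\end{table}

For the Maxwell pdf $\sqrt{2/\pi}\,x^2e^{-x^2/2}$ one finds
$R(f)=1467/(64\sqrt\pi)$ and $\int P=553/(144\sqrt\pi)$. In the absence of
repeated values, the bandwidth of \cite{M} exceeds $b_{opt}$ by the factor
$t=(4R(f)/\int P)^{2/7}\approx2.48$. By \eqref{expansion} its MISE is
asymptotically $\frac37t^2+\frac47t^{-3/2}\approx2.77$ times the optimal one.

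\section{APPENDIX}

We use Hardy's inequalities: for $g\in L^2$, the functions $x^{-1}\int_0^xg$ and
$\int_x^\infty g(t)t^{-1}dt$ have norm at most $2\|g\|$.

Let $f\in\W$. Since $f'''$ is integrable at infinity, $f''$ has a limit there,
which is zero because $f$ is integrable. Hence $\|f''\|\le2\sqrt{R(f)}$, and
$f,f'$ extend continuously to zero. Also $R(f)>0$, since $f$ is not a
polynomial. On each interval $I$ of unit length,
$\sup_I(|f|+|f'|)\le C(\|f\|_{L^1(I)}+\|f''\|_{L^2(I)})$. Thus $f'\in L^2$ and
\begin{equation}\label{sup}
\sup_x(|f(x)|+|f'(x)|)\le C\big(1+\sqrt{R(f)}\big).
\end{equation}
The function $xf''(x)^2$ has an integrable derivative. Its limits at $0$ and
$\infty$ vanish because $f''\in L^2$. Therefore
\begin{equation}\label{parts}
2\int_0^\infty xf''f'''dx=-\|f''\|^2 .
\end{equation}

Let $G_\rho$ be a gamma variable with shape $\rho$ and scale one. Let $\zeta$ be
the product of a uniform variable on $(0,1)$ and a standard exponential variable,
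all three being independent. Then $\E\zeta=1/2$ and
$\E e^{-s\zeta}=s^{-1}\ln(1+s)$. The function
$t\mapsto\partial_\rho\Prob(G_\rho>t)$ has Laplace transform
$(1+s)^{-\rho}s^{-1}\ln(1+s)$, so it is the pdf of $G_\rho+\zeta$. For $f$ as in
Theorem \ref{T1} we may differentiate
$\E f(bG_\rho)=f(0)+b\int_0^\infty f'(bt)\Prob(G_\rho>t)dt$ under the integral.
This gives
\begin{equation}\label{rep}
m_b(x)=\tau'(x/b)\,\E f'(Y),\qquad Y=b(G_{\rho_b(x)}+\zeta).
\end{equation}
We also write $p_\lambda(z)=e^{-\lambda}\lambda^z/\Gamma(z+1)$, so that
$K_{\rho,b}(t)=b^{-1}p_{t/b}(\rho-1)$.

\begin{proof}[Proof of Lemma \ref{Lbias}]
Let $M$ be the uncentred Hardy--Littlewood maximal operator, which is bounded on
$L^2$, and let $g(t)=tf'''(t)$. Write
\[
f'(y)-f'(x)-f''(x)(y-x)=\int_x^y(y-t)f'''(t)dt=e(x,y)(y-x)^2 .
\]
For $t$ between $x$ and $y$ we have $|y-t|/t\le|y-x|/x$. Hence
$|e(x,y)|\le Mg(x)/x$. At Lebesgue points of $f'''$, $e(x,y)\to f'''(x)/2$ as
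$y\to x$. For $x\ge2b$ the variable $Y$ in \eqref{rep} satisfies
\[
\E(Y-x)=\kappa b/2,\qquad |\E(Y-x)^2-bx|\le Cb^2,\qquad \E(Y-x)^4\le Cb^2x^2 .
\]
It follows that $(m_b-f')/b\to(\kappa f''+g)/2$ almost everywhere, and that
\begin{equation}\label{dom}
|m_b(x)-f'(x)|\le Cb\,(Mf''(x)+Mg(x))
\end{equation}
for $x\ge2b$. For $x<2b$, with $\tau'=\tau'(x/b)\in[0,1]$, our assumption gives
$(1-\tau')f'(0)=0$. Thus
\[
m_b(x)-f'(x)=\tau'\,\E(f'(Y)-f'(x))-(1-\tau')(f'(x)-f'(0)).
\]
This is at most $(\E|Y-x|+x)Mf''(x)\le CbMf''(x)$ in absolute value, so
\eqref{dom} holds for all $x$. The first assertion follows. The second follows
from dominated convergence and \eqref{parts}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lproc}]
The levels of the points alive at a given time form a Poisson process with
intensity $du/(1-u)$. The lowest level is therefore uniform on $(0,1)$, and $X_i$
has pdf $f$. Stationarity is clear.

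Let $\Omega_0$ be the event that no point is alive at both times $0$ and $k$.
Since $\ell(u)>k$ exactly when $u<a_k$, the mean number of such points is
\[
\int_0^1\Big(1-\frac k{\ell(u)}\Big)_+\frac{du}{1-u}\le-\ln(1-a_k).
\]
Hence $\Prob(\Omega_0^c)\le a_k$, and we may assume $a_k<1$. Given $\Omega_0$, the
families $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ depend on disjoint parts of the
marked Poisson process and are independent. For events $A_1,A_2$ determined by
these two families,
\[
\Prob(A_1\cap A_2)-\Prob(A_1)\Prob(A_2)
=\E\big[(\one_{A_1}-\Prob(A_1\mid\Omega_0))(\one_{A_2}-\Prob(A_2))\big].
\]
The integral over $\Omega_0$ is zero and the integrand is bounded by one. So
$\alpha(k)\le a_k$.

The points alive at both times $i$ and $j$ have level intensity
$(1-|i-j|/\ell(u))_+/(1-u)$. The probability that no point of level below $u$ is
alive at either time is at least $(1-u)^2$. Mecke's formula gives part 2.

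The points of level $u\le1/2$ alive at some time in $\{1,\ldots,n\}$ have level
intensity $(n+\ell(u)-1)/((1-u)\ell(u))\le4n/\ell_n(u)$. Revealing the unmarked
process and the marks of the selected points can only increase the divergence.
The unmarked process has the same law under $\pi$ and $\pi'$, and the marks are
conditionally independent. Part 3 follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lvar}]
We first show that
\begin{equation}\label{kernel}
\|K_b'(t)\|^2\asymp b^{-3}\omega(t/b),\qquad
\lim_{b\to0}b^{3/2}\langle K_b'(s),K_b'(t)\rangle
=\frac{\one\{s=t\}}{4\sqrt\pi\,t^{3/2}}\qquad(s,t>0).
\end{equation}
The substitution $z=\tau(x/b)$ gives
\[
\langle K_b'(s),K_b'(t)\rangle=b^{-3}\int_0^\infty p'_{s/b}(z)p'_{t/b}(z)w(z)dz,
\qquad w(z)=\min\{1,z^{1-\nu}\}.
\]
Here $p_\lambda'(z)=p_\lambda(z)(\ln\lambda-\Psi(z+1))$, and $\Psi$ is the
digamma function. The function $N(\lambda)=\int_0^\infty(p_\lambda')^2w\,dz$ is
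positive and continuous.

Let $\lambda\to0$ and $T=\ln(1/\lambda)$. Substituting $z=y/T$, we get
\[
N(\lambda)=e^{-2\lambda}T\int_0^\infty e^{-2y}
\frac{(1+\Psi(1+y/T)/T)^2}{\Gamma(1+y/T)^2}\,w(y/T)\,dy
\sim T^\nu\int_0^\infty e^{-2y}y^{1-\nu}dy .
\]
Dominated convergence applies because $1/\Gamma$ and $\Psi/\Gamma$ are bounded on
$[1,\infty)$.

Let $\lambda\to\infty$, $z=\lambda+y\sqrt\lambda>0$ and
$g_\lambda(y)=\sqrt\lambda\,p_\lambda(z)$. By Stirling's formula $g_\lambda$
tends locally uniformly to the standard normal pdf $\phi$. As $g_\lambda$ is
log-concave, this implies $g_\lambda(y)\le Ce^{-|y|/4}$ for large $\lambda$. The
ratio $g_\lambda'/g_\lambda=\sqrt\lambda(\ln\lambda-\Psi(z+1))$ tends to $-y$,
since $0<\Psi(z+1)-\ln z<1/z$. Its absolute value is at most $C(1+|y|)$ for
$z\ge\lambda/2$, and at most $\sqrt\lambda(1+\ln\lambda)\le Cy^2$ for
$z<\lambda/2$. Hence $g_\lambda'$, extended by zero, tends to $\phi'$ in
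$L^2(\mathbb R)$. Consequently
$\lambda^{3/2}N(\lambda)\to\int(\phi')^2=1/(4\sqrt\pi)$, and for each
$\varepsilon>0$ the region $|z-\lambda|>\varepsilon\lambda$ contributes
$o(\lambda^{-3/2})$ to $N(\lambda)$. With the Cauchy--Schwarz inequality for
$s\ne t$, this proves \eqref{kernel}. In particular $\E\|K_b'(X_1)\|^2$ is finite
for bounded $f$, and tends to infinity as $b\to0$.

\emph{Part 1.} We use the following inequality \cite[Lemma 2]{MPU}. Let
$\xi,\eta$ be square integrable random elements of a separable Hilbert space
whose $\sigma$-fields have strong mixing coefficient at most $\alpha$. Let
$q_\xi,q_\eta$ be the non-increasing rearrangements on $(0,1)$ of their norms.
Then
\[
|\E\langle\xi,\eta\rangle-\langle\E\xi,\E\eta\rangle|
\le C\int_0^\alpha q_\xi(u)q_\eta(u)du .
\]
Put $c_k=\E\langle K_b'(X_1),K_b'(X_{1+k})\rangle-\|m_b\|^2$. Since $\omega$
decreases, \eqref{kernel} gives, for $k\ge0$,
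\begin{equation}\label{cov}
|c_k|\le Cb^{-3}\int_0^{a_k}\omega(Q(u)/b)du
\le Cb^{-3/2}\int_0^{a_k}Q(u)^{-3/2}du .
\end{equation}
Now use $IV=n^{-1}\sum_{|k|<n}(1-|k|/n)c_{|k|}$ and
$\#\{0\le k<n:a_k>u\}=\ell_n(u)$.

\emph{Part 2.} Let $\pi_u$ be the equal mixture of the point mass at $Q(u)$ and
the law with pdf $f$, and take $\Prob_*=\Prob_\pi$. The total variance of $K_b'$
under $\pi_u$ is
\[
v(u)=\tfrac14\|K_b'(Q(u))-m_b\|^2+\tfrac12\big(\E\|K_b'(X_1)\|^2-\|m_b\|^2\big)
\ge\tfrac18\|K_b'(Q(u))\|^2,
\]
because the last bracket is at least $\|m_b\|^2$. The variance is at least the
expected conditional variance given the unmarked process. By Lemma \ref{Lproc},
\[
IV\ge\frac1{n^2}\int_0^1v(u)(1-u)\sum_{i,j=1}^n
\Big(1-\frac{|i-j|}{\ell(u)}\Big)_+du .
\]
With $l=\ell_n(u)$, the double sum is at least
$n\sum_{|k|<l}(1-|k|/l)^2\ge2nl/3$. The function $\ell_n(u)\omega(Q(u)/b)$ is
non-increasing, so $(0,1/2)$ carries at least half of its integral. Hence
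$IV\ge c\Sigma_n(b)$.

\emph{Part 3.} The variable $b^{3/2}|\langle K_b'(X_1),K_b'(X_{1+k})\rangle|$ is
bounded by $C(X_1^{-3/2}+X_{1+k}^{-3/2})$, which is integrable. By
\eqref{kernel},
\[
b^{3/2}c_k\to(4\sqrt\pi)^{-1}\E\big(X_1^{-3/2}\one\{X_{1+k}=X_1\}\big).
\]
By \eqref{cov} and $\Lambda(f,a)<\infty$, the limits are summable and we may pass
to the limit in the sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Under (ii), Lemmas \ref{Lbias} and \ref{Lvar} give \eqref{expansion}.
Minimization in $b$ gives \eqref{bopt}, and so (i). The assertion on
$\tilde f_n'$ follows in the same way.

Assume (i), and let $b=b_n$ be the bandwidths for the law $\Prob_*$. Note that $f$
is bounded, since $f\in L^1$ and $f'\in L^2$. The norms $\|m_b\|$ are bounded, so
part 2 of Lemma \ref{Lvar} and Fatou's lemma give
\begin{equation}\label{fatou}
\liminf_{n\to\infty}nb^{3/2}IV\ge c\Lambda(f,a)>0 .
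\end{equation}
As $IV=O(n^{-4/7})$, we obtain $n^{-2/7}=O(b)$. Therefore
\begin{equation}\label{sat}
\|m_b-f'\|=O(b).
\end{equation}

\emph{Step 1: smoothness in the interior.} For $h\in L^1$ put
$T_bh(x)=\int K_{\rho_b(x),b}(t)h(t)dt$. Fix $\varphi\in C_c^\infty(0,S)$. For
small $b$,
\[
\int\varphi\,T_bh=\int h\,\varphi_b,\qquad
\varphi_b(t)=\int_0^\infty\varphi(bz+b)p_{t/b}(z)dz .
\]
We claim that $\sup_t|\varphi_b(t)-\varphi(t)|=O(b)$. The incomplete gamma series
$\sum_{m\ge0}p_\lambda(s+m)=\Prob(G_s\le\lambda)$, integrated over $s\in(0,1)$,
gives $1-e^{-\lambda}\le\int_0^\infty p_\lambda\le1$. Moreover
$zp_\lambda(z)=\lambda p_\lambda(z-1)$, and $|p_\lambda|\le Ce^{-\lambda}$ on
$[-2,0]$ when $\lambda\ge1$. For such $\lambda$, the integrals of $zp_\lambda$
and $z(z-1)p_\lambda$ over $(0,\infty)$ are thus $\lambda(1+O(e^{-\lambda}))$ and
$\lambda^2(1+O(e^{-\lambda}))$. Hence
\[
\int_0^\infty(z+1-\lambda)p_\lambda(z)dz=O(1),\qquad
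\int_0^\infty(z+1-\lambda)^2p_\lambda(z)dz=O(\lambda).
\]
For $b\le t\le2S$, Taylor's formula and $\varphi(t)=O(t)$ give
$\varphi_b(t)-\varphi(t)=O(te^{-t/b}+b+bt)=O(b)$. For $t>2S$ we have
$\varphi(t)=0$, and Chebyshev's inequality gives $\varphi_b(t)=O(b/t)$. For $t<b$
we have $\varphi(t)=0$ and
$\varphi_b(t)=O(b\int_0^\infty(z+1)\Gamma(z+1)^{-1}dz)=O(b)$. The claim is proved.

The functionals $h\mapsto b^{-1}\int\varphi(T_bh-h)$ are therefore uniformly
bounded on $L^1$. For $h\in C_c^\infty(0,\infty)$ they converge to
$\frac12\int x\varphi h''=\frac12\int(x\varphi)''h$ by Taylor's formula. By
density they converge to the last expression for all $h\in L^1$. So
$(T_bf-f)/b\to xf''/2$ in the sense of distributions on $(0,\infty)$. Since
$(T_bf)'=m_b$, \eqref{sat} shows that $g=(xf'')'$ belongs to $L^2$. Thus, for
some numbers $d_0,d_1$,
\[
f''(x)=\frac{d_1}x+\frac1x\int_0^xg,\qquad f'(x)=d_1\ln x+d_0+O(\sqrt x).
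\]
The last remainder is uniform in $x>0$, by the inequalities of Hardy and
Cauchy--Schwarz.

\emph{Step 2: the boundary.} Insert this formula in \eqref{rep} with $x=by$,
$1/2<y<1$. Here $\tau'(y)=y/2$, and $\E|\ln(Y/b)|$ and $\E\sqrt{Y/b}$ are bounded.
Uniformly in $y$,
\[
m_b(by)-f'(by)=(y/2-1)(d_1\ln b+d_0)+O(|d_1|+\sqrt b).
\]
By \eqref{sat}, the integral of the square of the left side over $y\in(1/2,1)$ is
$O(b)$. This forces first $d_1=0$ and then $d_0=0$. Hence $f'(0)=0$,
$f''\in L^2$ and $xf'''=g-f''\in L^2$, so $f\in\W$.

\emph{Step 3: the mixing condition.} Lemma \ref{Lbias} now gives
$\|m_b-f'\|^2\sim b^2R(f)/4$, so $b=O(n^{-2/7})$. Then $nb^{3/2}IV=O(1)$, and
\eqref{fatou} yields $\Lambda(f,a)<\infty$.
\end{proof}

The remaining two theorems use a common lower bound. Fix a nonzero
$\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$.

\begin{lemma}\label{Lcube}
Let $f_0\in\W$ have distribution function $F_0$, and let $b>0$. Let
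$I_m=(x_m,x_m+h_m)$ be finitely many disjoint intervals with $x_m\ge b$,
$h_m=\sqrt{bx_m}$ and $F_0(x_m+h_m)\le1/2$. Put $\mu_m=\inf_{I_m}f_0$ and suppose
that
\begin{equation}\label{cube}
0<\delta_m\le\mu_m/2,\qquad n\delta_m^2h_m\le\mu_m\,\ell_n(F_0(x_m+h_m)).
\end{equation}
Let $D=\sum_m\delta_m^2/h_m$. Then the pdfs
$f_\sigma=f_0+\sum_m\sigma_m\delta_m\psi((\cdot-x_m)/h_m)$, $\sigma_m=\pm1$,
satisfy
\[
R(f_\sigma-f_0)\le C_1D/b^2,\qquad \mathcal R_n(\{f_\sigma\},a)\ge cD,
\]
where $c$ and $C_1$ are absolute constants.
\end{lemma}

\begin{proof}
Since $x\le2x_m$ on $I_m$, we have
$R(f_\sigma-f_0)\le C_1\sum_mx_m^2\delta_m^2h_m^{-5}=C_1D/b^2$.

Let $J_m=F_0(I_m)$ have length $p_m$. For $u\in J_m$ let $\pi_u^\sigma$ have pdf
$f_\sigma\one_{I_m}/p_m$. For other $u$ let it be the point mass at the
$u$-quantile of $F_0$. Then $\Prob_{\pi^\sigma}\in\PP(f_\sigma,a)$. Let
$\sigma,\sigma'$ differ only in coordinate $m$. Bounding $\KL$ by the $\chi^2$
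divergence, we get
\[
\KL(\pi^\sigma_u,\pi^{\sigma'}_u)\le
\frac{8\delta_m^2h_m}{p_m\mu_m}\one\{u\in J_m\}.
\]
By Lemma \ref{Lproc} and \eqref{cube}, the divergence between the two laws of the
sample is at most $32$. The inequality
$\int\min(d\Prob,d\Prob')\ge\frac12e^{-\KL(\Prob,\Prob')}$
\cite[Lemma 2.6]{Tsy} shows that their overlap is at least $e^{-32}/2$. For any
function, the sum of its squared $L^2(I_m)$ distances to $f_\sigma'$ and
$f_{\sigma'}'$ is at least $2\|\psi'\|^2\delta_m^2/h_m$. Hence the risk on $I_m$
of any estimator, averaged over $\sigma$, is at least $c\delta_m^2/h_m$. It
remains to sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $Q_0$ be the quantile function of $f_0$. If $f\le2f_0$, then
$Q(u)\ge Q_0(u/2)$ and so $\Lambda(f,a)\le2\Lambda$. By Lemmas \ref{Lbias} and
\ref{Lvar},
\[
MISE(\tilde f_n')\le C\big(Lb^2+\Lambda n^{-1}b^{-3/2}\big)
\]
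on $\mathcal U$, which gives the upper bound. If $\Lambda<\infty$, then
$f_0(0)=0$. If also $f_0'(0)=0$, then $f'(0)=0$ for all $f\in\mathcal U$, and the
same argument applies to $\hat f_n'$.

For the lower bound let $A$ be a finite union of disjoint nondegenerate compact
intervals in the open set $\{x>0:f_0(x)>0,\ F_0(x)<1/2\}$. Put
\[
\Lambda_A=\int_Ax^{-3/2}f_0(x)\ell(F_0(x))dx,\qquad
b=\Big(\frac{8C_1\Lambda_A}{nL}\Big)^{2/7}.
\]
On $A$ the pdf $f_0$ is continuous and bounded away from zero, and
$\ell\circ F_0$ is monotone and bounded. Fill each component of $A$ from the left
with consecutive intervals $I_m$ of lengths $h_m=\sqrt{bx_m}$, leaving out the
last incomplete one. Define $\delta_m$ by equality in the second condition of
\eqref{cube}. Then $\max_m\delta_m\to0$, so the first condition holds for large
$n$. Convergence of Riemann sums gives $D\sim\Lambda_A/(nb^{3/2})$. Thus
$R(f_\sigma-f_0)\le L/4$ for large $n$. Since $\sqrt R$ is a seminorm, all
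$f_\sigma$ belong to $\mathcal U$. Lemma \ref{Lcube} gives
\[
\liminf_{n\to\infty} n^{4/7}\mathcal R_n(\mathcal U,a)\ge cL^{3/7}\Lambda_A^{4/7}.
\]
Finally, $\sup_A\Lambda_A=\int_0^{1/2}\ell\,Q_0^{-3/2}du\ge\Lambda/2$, because
the integrand is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In this proof $n$ is large and constants may depend on $\theta$ and $L$. We have
$\ell(u)\asymp u^{-1/\theta}$. Put $\gamma=1,2,5/2$ for $j=0,1,2$ respectively,
and $s=\gamma(1-1/\theta)$. Then $s-3/2$ has the sign of $\theta-\theta_j$. In
Steps 1--3 we take $b=\sqrt{r_n}$. Table \ref{Tab1} shows that
\begin{equation}\label{balance}
nb^{5-s}=1\qquad\text{if $1<\theta<\theta_j$, or if $j=2$ and $\theta\le1$.}
\end{equation}
For $f\in\F_j$,
\begin{equation}\label{tail}
F(x)\le Cx^\gamma,\qquad\text{and}\qquad
\int_0^\infty F(x)^2x^{-6}dx\le C\quad\text{if }j=2 .
\end{equation}
For $j\le1$ this follows from \eqref{sup}. For $j=2$ it follows from
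$F(x)\le\frac12x^2\int_0^x|f''|$ and the inequalities of Cauchy--Schwarz and
Hardy.

\emph{Step 1: upper bounds for $\theta>1$.} We have
$|\omega'(\lambda)|\le1/\lambda$ on $(0,1)$. By Fubini's theorem and
\eqref{tail},
\[
nb^3\Sigma_n(b)\le C\int_0^\infty F(b\lambda)^{1-1/\theta}|\omega'(\lambda)|d\lambda
\le Cb^s+Cb^{3/2}\int_b^\infty F(x)^{1-1/\theta}x^{-5/2}dx .
\]
The right side is $O(b^s)$ if $s<3/2$, $O(b^{3/2}\ln(1/b))$ if $s=3/2$, and
$O(b^{3/2})$ if $s>3/2$. For $j=2$ and $\theta=5/2$, H\"older's inequality
improves the logarithm:
\[
\int_b^1F^{3/5}x^{-5/2}dx=\int_b^1(F^2x^{-6})^{3/10}x^{-7/10}dx
\le C(\ln(1/b))^{7/10}.
\]
In each case $\Sigma_n(b)\le Cb^2$. Lemmas \ref{Lbias} and \ref{Lvar} give
$MISE\le Cr_n$.

\emph{Step 2: upper bounds for $\theta\le1$.} Let $F_n$ be the empirical
distribution function and
\[
d(F,G)=\int_0^\infty|F(x)-G(x)|(x+b)^{-5/4}dx .
\]
From a countable $d$-dense subset of $\F_j$ choose the first pdf $f^*$ whose
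distribution function $F^*$ minimizes $d(\cdot,F_n)$ to within $b^{9/4}$. The
estimator is $(f^*)'$. Put $H=F^*-F$ and
$\Delta=d(F^*,F)\le2d(F_n,F)+b^{9/4}$.

On an interval $I$ of length $h$, the standard interpolation inequality reads
\[
\|H''\|_{L^2(I)}\le C\big(h^{-5/2}\|H\|_{L^1(I)}+h^{r-2}\|H^{(r)}\|_{L^2(I)}\big),
\qquad r=3,4 .
\]
Let $\beta\ge b$. Apply it with $r=3$ on $(0,\beta)$, and with $r=4$ on the
intervals $(x_m,x_{m+1})$, where $x_1=\beta$ and $x_{m+1}=x_m+\sqrt{\beta x_m}$.
On all these intervals $h^{-5/2}\le C\beta^{-5/4}(x+b)^{-5/4}$, and on the latter
ones $h^2\le\beta x$. Summing the squares, we obtain
\[
\|H''\|\le C\big(\beta^{-5/4}\Delta+\beta\|H'''\|+\beta\|xH^{(4)}\|\big)
\le C(\beta^{-5/4}\Delta+\beta).
\]
Take $\beta=\max\{b,\Delta^{4/9}\}$. By Jensen's inequality the risk is at most
$C(b^2+(\E\Delta)^{8/9})$. So it is enough to prove
\begin{equation}\label{goal}
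\E\,d(F_n,F)\le Cb^{9/4}.
\end{equation}

Fix $x$ and split $\sum_{i\le n}(\one\{X_i\le x\}-F(x))$ into block sums
$B_1,B_2,\ldots$ of $q$ consecutive terms, the last possibly shorter. Let $B_l'$
be the conditional expectation of $B_l$ given the observations in blocks
$1,\ldots,l-2$. The definition of $\alpha$ gives $\sum_l\E|B_l'|\le2na_q$. The
differences $B_l-B_l'$ with $l$ of a fixed parity are orthogonal, and
\[
\sum_l\E(B_l-B_l')^2\le\sum_l\E B_l^2\le2n\sum_{0\le k<q}\min\{a_k,F(x)\}.
\]
Therefore
\begin{equation}\label{emp}
\E|F_n(x)-F(x)|\le2a_q+C\Big(\frac1n\sum_{0\le k<q}\min\{a_k,F(x)\}\Big)^{1/2}.
\end{equation}
Choose $q=\lceil n^{1/(1+\theta)}\rceil$. The right side of \eqref{emp} is at most
$Cn^{-\theta/(1+\theta)}$ for $\theta<1$, and at most $C(n^{-1}\ln n)^{1/2}$ for
$\theta=1$. This equals $Cb^{5/2}$, except when $\theta=1$ and $j=2$. In that case
$b^{5/2}=n^{-1/2}$, and by \eqref{tail} the sum in \eqref{emp} is at most
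$C\ln(2+qF(x))\le C\ln(2+x/b)$. So in all cases
$\E|F_n(x)-F(x)|\le Cb^{5/2}\sqrt{\ln(2+x/b)}$. Integration gives \eqref{goal}.

\emph{Step 3: lower bounds.} Multiplying the data by $t$ multiplies $R$ by
$t^{-5}$ and the loss by $t^{-3}$. It changes neither the mixing coefficients nor
the boundary conditions. So we may take $L$ as large as we wish, independently
of $n$.

For $\theta>\theta_j$ apply Theorem \ref{T2} with $f_0\in C_c^\infty(0,\infty)$;
then $\mathcal U\subset\F_2$.

For the other cases we need a pdf $f_0$ that satisfies the boundary conditions of
$\F_j$ and
\begin{equation}\label{base}
f_0(x)=\eta x^{\gamma-1}\ \text{ on }[b,B],\qquad
F_0(x)\le\eta x^\gamma\ \text{ on }[0,B],
\end{equation}
where $2b\le B\le1/4$ and $0<\eta\le1$. For $j\le1$ we only use $\eta=1$, and take
a fixed smooth pdf with bounded support that equals $x^{\gamma-1}$ on $[0,1/2]$.
For $j=2$ fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$
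and to $1$ on $[1,\infty)$. Take
$\eta x^{3/2}\chi(x/b)(1-\chi(x/(2B)))$ and add a multiple of a fixed smooth pdf
supported in $(1,2)$ to make the total mass one. Then
$R(f_0)\le C(1+\eta^2\ln(4B/b))$.

(a) In the cases \eqref{balance} take $\eta=1$ and $B=2b$. Use Lemma \ref{Lcube}
with the single interval $(b,2b)$ and $\delta=\varepsilon b^{3/2}$. Here
$\mu=b^{\gamma-1}\ge b^{3/2}$. Since $b^{-\gamma/\theta}\le n$, we have
$\mu\,\ell_n(F_0(2b))\ge cb^{s-1}$, while $n\delta^2b=\varepsilon^2b^{s-1}$. So
\eqref{cube} holds for a small fixed $\varepsilon$, and $D=\varepsilon^2b^2$. The
numbers $R(f_\sigma)$ are bounded, and the lower bound $cr_n$ follows. Since
$\F_2\subset\F_1\subset\F_0$, this also covers $\theta<1$ for $j=0,1$.

(b) Let $\theta=\theta_j$, so that $s=3/2$. Take $B=1/4$, with $\eta=1$ for $j=1$
and $\eta=(\ln n)^{-1/2}$ for $j=2$. In both cases $R(f_0)\le C$ and
$nb^{7/2}=\eta^{1-1/\theta}\ln n$. Fill $[b,1/4]$ from the left with intervals of
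lengths $h_m=\sqrt{bx_m}$, and put $\delta_m=\varepsilon b^{3/2}(\ln n)^{-1/2}$.
By \eqref{base}, $\mu_m\ge\eta b^{3/2}$. Since $(\eta b^\gamma)^{-1/\theta}\le n$,
\[
\mu_m\,\ell_n(F_0(x_m+h_m))\ge c\eta^{1-1/\theta}x_m^{1/2},\qquad
n\delta_m^2h_m=\varepsilon^2\eta^{1-1/\theta}x_m^{1/2}.
\]
So \eqref{cube} holds for a small fixed $\varepsilon$. Moreover
\[
D=\frac{\varepsilon^2b^2}{\ln n}\sum_m\frac{h_m}{x_m}\asymp b^2 .
\]
Again $R(f_\sigma)$ is bounded, and Lemma \ref{Lcube} gives the lower bound
$cr_n$.

(c) Let $\theta=1$ and $j\le1$, so that $nb^5=\ln n$. It suffices to treat $j=1$,
where $f_0(x)=x$ on $[0,1/2]$. Put $p=F_0(2b)=2b^2$, $u_0=n^{-1/2}$ and
$T=\ln(p/u_0)\asymp\ln n$. For $u\ge p$ let $\pi_u^\pm$ be the point mass at the
$u$-quantile of $F_0$. For $u<p$ let $\pi_u^\pm$ have pdf
\[
\frac xp\one\{x<2b\}\pm\frac{b^{3/2}}{Tu}\one\{u>u_0\}\,\psi(x/b-1).
\]
On $(b,2b)$ the first term is at least $1/(2b)$, and the second is at most
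$\sqrt{\ln n}/(Tb)=o(1/b)$ in absolute value. So these are pdfs, and
$\KL(\pi_u^+,\pi_u^-)\le Cb^5(Tu)^{-2}\one\{u_0<u<p\}$. For $u>u_0$ we have
$\ell_n(u)\ge c/u$. By Lemma \ref{Lproc}, the divergence between the laws of the
sample is at most $Cnb^5/T\le C$. The marginal pdfs are
$f_\pm=f_0\pm b^{3/2}\psi(\cdot/b-1)$. They have bounded $R(f_\pm)$, and
$\|f_+'-f_-'\|^2\asymp b^2$. The overlap argument of Lemma \ref{Lcube} gives the
lower bound $cr_n$.

\emph{Step 4: gamma kernels for $\theta\le1$.} Let $f\in\F_2$ be a Maxwell pdf
with a suitable scale, so that $Q(u)\le Cu^{1/3}$ near zero. The function
$\lambda^3\omega(\lambda)$ increases, so $\Sigma_n$ decreases. For any $b_n\to0$
and any $\beta>0$, Lemmas \ref{Lbias} and \ref{Lvar} give under $\Prob_*$, for
both kernels,
\[
MISE\ge c(b_n^2+\Sigma_n(b_n))\ge c\min\{\beta^2,\Sigma_n(\beta)\}.
\]
For $\theta<1$ take $\beta=n^{-\theta/5}$. On $(0,n^{-\theta})$ we have
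$\ell_n\ge cn$ and $\omega(Q/\beta)\ge1$. For $\theta=1$ take
$\beta=(n^{-1}(\ln n)^{1+\nu})^{1/5}$. On $(n^{-1},n^{-4/5})$ we have
$\ell_n(u)\ge c/u$ and $\omega(Q/\beta)\ge c(\ln n)^\nu$. In both cases
$\Sigma_n(\beta)\ge c\beta^2$, and $\beta^2/r_n\to\infty$.
\end{proof}

\begin{remark}\label{Rjoint}
Repeated values are not essential for the minimax lower bounds. Cut the semi-axis
into intervals of length $\varepsilon$, and redraw each $X_i$ independently from
its marginal pdf restricted to the interval that contains it. The marginal law is
unchanged, $\alpha(k)$ does not increase, and all joint distributions become
absolutely continuous. For the finitely many pdfs $f$ used at a given $n$, the
ratio $f/f_0$, set to one off the perturbed intervals, is uniformly continuous
and at least $1/2$. Hence the redrawing rules for different $f$ approach each
other in total variation, uniformly over the intervals, as $\varepsilon\to0$.
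For $\varepsilon$ small enough, depending on $n$, the lower bounds on the
overlaps are therefore reduced by at most a half.
\end{remark}

\end{document}
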